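\documentclass[aps,pra,amsmath,amssymb,reprint,10pt]{revtex4-1}
\usepackage{amsthm,enumerate,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Entropy and reversible machines that prepare their own catalysts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed unitary couples a finite quantum memory to a stream of independent $d$-level systems in an unknown state $\rho$. I ask which maps $F$ can occur if the outgoing systems settle to $F(\rho)$ at a uniform exponential rate, whatever the initial state of the memory. Every such map is rational and never lowers the von~Neumann entropy $H$. Conversely, every rational map that has full-rank values and contracts $\log d-H$ by a fixed factor below one is realized exactly. If an arbitrarily small error is allowed, entropy is the only constraint on a continuous map, and the memory can be made to turn into the exact catalyst after finitely many uses. The catalytic entropy theorem therefore needs neither knowledge of the input nor preparation of the catalyst. I also prove a classical version of the exact result. Finally, I show that entropy density is the only obstruction to bringing homogeneous product states of a spin chain locally close to prescribed translation-invariant states by a translation-invariant Hamiltonian, whose finite range may depend on the accuracy.
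\end{abstract}
\maketitle

A basic task of thermodynamics is to say what a machine can do if it has to keep working indefinitely. In quantum information theory such a machine is modelled by a \emph{catalyst}, an auxiliary system whose state is the same before and after its use (see Ref.~\cite{Review} for a review). Boes \emph{et al.}~\cite{Boes} conjectured that entropy is the only obstacle to changing the state of a system by a unitary on system and catalyst. Wilming~\cite{W21} proved that $\rho$ can be brought arbitrarily close to $\rho'$ in this way if and only if $H(\rho')\geq H(\rho)$. He later removed the error when the entropy increases strictly and the rank does not drop~\cite{W22}.

These theorems concern one transition. The unitary is designed for a known input. The catalyst, obtained from a construction in Refs.~\cite{Duan,SS}, is a correlated many-body state that somebody has to supply. A physical machine is built once, is switched on in an uncontrolled state, and reacts to whatever it is fed. The obvious way to close this gap fails: Son \emph{et al.}~\cite{Son} showed that a catalyst state which is returned for all inputs in a small ball is returned for every input, so the process is then an ordinary linear channel.

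In this paper only the unitary is fixed, and the catalyst is left to form by itself under repeated use. The machine is then described by the map that takes the input state to the steady output state. This map can be nonlinear, since the memory holds earlier copies of the input. The second law constrains it at each point separately. One might expect further constraints that link different inputs, in the way that complete positivity does for channels. We will see that, away from boundary cases, the only further constraint is that the map is a quotient of polynomials.

Several earlier results are close in spirit. For a known input, Ref.~\cite{Li} identifies catalysis with the stationary operation of a repeated interaction, and Ref.~\cite{Ao} reproduces a catalytic protocol from a free memory state by means of measurements and resets. Protocols that work for unknown inputs exist in the many-copy limit~\cite{Faist,Watanabe,Biswas}. They are approximate and use prepared ancillas or batteries. Closest to the exact result is a theorem of Mossel and Peres~\cite{MP}: a finite automaton can turn a coin of unknown bias $p\in(0,1)$ into one of bias $f(p)\in(0,1)$ precisely when $f$ is rational over $\mathbb Q$. Their automata are irreversible, start in a fixed state and consume many inputs per output, so entropy plays no role. Here nothing can be reset, and every system that enters counts as an output.

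\emph{Setting and main results.} Let $\mc S$ be the set of density matrices of a system $S$ of dimension $d\geq2$. Write $\tau=\one/d$, and let $D$ be the trace distance. A \emph{machine} consists of a finite-dimensional memory $C$ and a unitary $U$ on $SC$. One use with input $\rho$ updates the memory and produces an output according to
\begin{align}
T_\rho(\sigma)&=\Tr_S[U(\rho\otimes\sigma)U^\dagger],\\
O_\rho(\sigma)&=\Tr_C[U(\rho\otimes\sigma)U^\dagger].
\end{align}
A \emph{catalyst} for $\rho$ is a state with $T_\rho(\sigma)=\sigma$. One always exists, since $T_\rho$ is a channel.

\begin{definition}[Response]\label{def:response}
A machine has \emph{response} $F:\mc S\to\mc S$ if there are constants $c,\gamma>0$ such that
\begin{align}
D\big(O_\rho(T_\rho^t(\sigma)),F(\rho)\big)\leq c\,\e^{-\gamma t}
\end{align}
for all inputs $\rho$, all memory states $\sigma$ and all $t\geq0$. It is \emph{forgetful} if there is a $t_0$ such that, for each $\rho$, the state $T_\rho^{t_0}(\sigma)$ does not depend on $\sigma$.
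\end{definition}

The second term is borrowed from the theory of memory channels~\cite{KW}. A forgetful machine has a unique catalyst for each input and reaches it exactly after $t_0$ uses, so it has a response. If a machine has response $F$, every catalyst for $\rho$ yields exactly $F(\rho)$. Subadditivity gives $H(\rho)+H(\sigma)\leq H(F(\rho))+H(\sigma)$, that is,
\begin{align}\label{eq:second}
H(F(\rho))\geq H(\rho).
\end{align}
We need a strict form of this inequality. Put $\Delta(\rho)=\log d-H(\rho)$, with natural logarithms.

\begin{definition}[Strict dissipation]
A map $F:\mc S\to\mc S$ is \emph{strictly dissipative} if all its values have full rank and there is an $\eta<1$ with $\Delta(F(\rho))\leq\eta\,\Delta(\rho)$ for all $\rho$.
\end{definition}

Call $F$ \emph{rational} if $F=P/Q$, where $P$ and $Q$ are polynomials in the real and imaginary parts of the entries of $\rho$, and $Q$ is scalar and positive on $\mc S$. The main result is the following.

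\begin{theorem}[Exact responses]\label{thm:exact}
Every response is rational and obeys \eqref{eq:second}. For a strictly dissipative map $F$, the following are equivalent:
\begin{enumerate}[i)]
\item $F$ is the response of a machine.
\item $F$ is rational.
\end{enumerate}
\end{theorem}

By convexity of $\Delta$, any rational $F$ obeying \eqref{eq:second} thus becomes an exact response when it is replaced by $(1-\epsilon)F+\epsilon\tau$, for any $0<\epsilon\leq1$. For example, a finite machine can multiply the Bloch vector of every qubit state by exactly $-0.999$, whereas no channel gets below $-1/3$. Some strictness is needed, since the transposition is not a response (Appendix~\ref{app:necessary}). The second result covers maps that are merely continuous and may preserve the entropy.

\begin{theorem}[Forgetful machines]\label{thm:forget}
Let $K\subseteq\mc S$ be compact and $F:K\to\mc S$ continuous. The following are equivalent:
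\begin{enumerate}[i)]
\item For each $\epsilon>0$, some forgetful machine has a response within trace distance $\epsilon$ of $F$ on all of $K$.
\item $H(F(\rho))\geq H(\rho)$ for all $\rho\in K$.
\end{enumerate}
If $K$ is finite and each $F(\rho)$ has full rank and strictly larger entropy than $\rho$, one can take $\epsilon=0$.
\end{theorem}

When $K$ is a single point, this contains the quantum theorem of Ref.~\cite{W21} and, for full-rank targets, that of Ref.~\cite{W22}. Even then it says more, because the catalyst now repairs itself from arbitrary damage. We discuss three consequences of these results and their method before turning to the proofs.

\emph{Relation to closed timelike curves.} The equation $T_\rho(\sigma)=\sigma$ is also Deutsch's consistency condition for a system on a closed timelike curve~\cite{Deutsch}, and he observed that it implies \eqref{eq:second}. With blank ancillas his model allows approximate cloning~\cite{BWW}. Theorem~\ref{thm:forget} determines its power without ancillas: a continuous map can be approximated uniformly in the model if and only if it obeys \eqref{eq:second}. Theorem~\ref{thm:exact} realizes every strictly dissipative rational map without error. No rule for choosing among consistent states is needed, since they all give the same output.

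\emph{Work extraction from unknown states.} Let $\mathsf H$ be a Hamiltonian on $S$ with a unique ground state. Let $\omega(\rho)$ be its Gibbs state with inverse temperature in $[0,\infty]$ and entropy $H(\rho)$. The optimal work per copy under unitary operations is $\overline W(\rho)=\Tr[(\rho-\omega(\rho))\mathsf H]$~\cite{AF}. By Ref.~\cite{W21}, a catalyst tailored to $\rho$ comes arbitrarily close to this value. The map $\rho\mapsto\omega(\rho)$ is continuous and preserves entropy, so Theorem~\ref{thm:forget} gives:

\begin{corollary}
For each $\epsilon>0$ there is one forgetful machine that, for every input $\rho$ and after a fixed number of uses, lowers the mean energy of each passing system by at least $\overline W(\rho)-\epsilon$.
\end{corollary}

\emph{Homogeneous dynamics of spin chains.} Theorem~\ref{thm:forget} will follow from a statement about a chain of $d$-level sites. A \emph{commuting interaction} is a Hermitian operator $\mathsf h$ on finitely many consecutive sites whose translates $\mathsf h_j$, $j\in\mathbb Z$, commute. Evolve the product state $\rho^{\otimes\mathbb Z}$ for unit time under $\sum_j\mathsf h_j$, and denote the resulting marginal on $k$ consecutive sites by $\phi^{(k)}_\rho$. A translation-invariant state $\omega$ with marginals $\omega^{(k)}$ has entropy density $s(\omega)=\inf_kH(\omega^{(k)})/k$.

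\begin{theorem}[Spin chains]\label{thm:chain}
Let $K\subseteq\mc S$ be compact. For $\rho\in K$ let $\omega_\rho$ be a translation-invariant state whose marginals depend continuously on $\rho$. The following are equivalent:
\begin{enumerate}[i)]
\item For all $k$ and $\epsilon>0$ there is a commuting interaction with $D(\phi_\rho^{(k)},\omega_\rho^{(k)})\leq\epsilon$ for all $\rho\in K$.
\item $s(\omega_\rho)\geq H(\rho)$ for all $\rho\in K$.
\end{enumerate}
\end{theorem}

The implication i) $\Rightarrow$ ii) is a second law of a familiar kind (see, e.g., Ref.~\cite{Chiba}). The converse says that finite range and translation invariance add nothing to it, even when one Hamiltonian has to serve all initial states in $K$.

\emph{Proof of Theorem~\ref{thm:exact}.} Rationality of responses is shown in Appendix~\ref{app:necessary}. For ii) $\Rightarrow$ i) we first realize polynomial maps by unitaries on blocks of inputs. We then produce the denominator by letting the length of the machine's cycle depend on the input.

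Let $d_*=d^2-1$ and choose traceless Hermitian $X_1,\dots,X_{d_*}$ with $\Tr[\tau X_aX_b]=\delta_{ab}$. From now on we identify $\rho$ with its Bloch vector $x$, where $x_a=\Tr[\rho X_a]$. Thus $\tau=0$, and multiplying a map by $s\in[0,1]$ means depolarizing its output. For maps vanishing at $0$ we use the norm
\begin{align}
\|E\|_*=\sup_{x\in\mc S\setminus\{0\}}|E(x)|/|x|.
\end{align}

Strict dissipation is an \emph{open condition} on continuous maps in this norm. Indeed, $\Delta(x)=|x|^2/2+O(|x|^3)$, so $\Delta(x)/|x|^2$ lies between two positive constants on $\mc S$. Hence $\|F\|_*<\infty$ for a strictly dissipative $F$. If $F$ is continuous, its image lies in the interior of a compact convex set of full-rank states, on which $|\nabla\Delta(y)|\leq c|y|$. For small $\|E\|_*$, passing from $F$ to $F+E$ therefore changes $\Delta(F(x))$ by at most $c\|E\|_*(\|F\|_*+\|E\|_*)|x|^2$, which proves the claim.

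A unitary $W$ on $n$ copies of $S$ defines the \emph{block map}
\begin{align}
G_W(\rho)=\frac1n\sum_{k=1}^n\Tr_{\overline k}\big[W\rho^{\otimes n}W^\dagger\big],
\end{align}
where $\Tr_{\overline k}$ keeps only the $k$-th copy. It is a polynomial with $G_W(0)=0$. Let $\mc M$ be the set of all block maps, for all $n$. To combine block maps we use a quantum form of P\'olya's theorem, whose classical version plays a similar role in Ref.~\cite{MP}.

\begin{lemma}[Polynomials as probabilities]\label{lem:polya}
If $w$ is a real polynomial with $0<w<1$ on $\mc S$, then $w(\rho)=\Tr[M\rho^{\otimes m}]$ for some $m$ and some operator $0<M<\one$.
\end{lemma}
\begin{proof}
Write $w(\rho)=\Tr[M_0\rho^{\otimes k}]$ with $M_0$ Hermitian. Let $M$ be the average of $M_0\otimes\one$ over all permutations of $m$ copies. By the finite de~Finetti theorem~\cite{CKMR}, the $k$-body marginal of a permutation-invariant state of $m$ copies is within trace distance $4d^2k/m$ of a mixture of states $\rho^{\otimes k}$. So every expectation value of $M$ is within $O(1/m)$ of $[\min w,\max w]$.
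\end{proof}

\begin{lemma}[Mixing]\label{lem:mix}
Let $G_i\in\mc M$ be finitely many block maps.
\begin{enumerate}[a)]
\item $\mc M$ contains $0$ and all convex combinations of the $G_i$ with rational weights.
\item $\sum_i\mu_iG_i\in\mc M$ for real $\mu_i\geq0$ with $\sum_i\mu_i<1$. Locally in $\mu$, the block length can be kept fixed and the unitary chosen continuously.
\item $s[wG_1+(1-w)G_0]\in\mc M$ for $0\leq s<1$ and every polynomial $w$ with $0<w<1$ on $\mc S$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) Tensor products of suitable numbers of the block unitaries give the rational combinations. A block unitary may also be followed by the same unitary $V$ on each copy. Averaging the identity map over the $d^2$ Weyl operators $V$ gives $0$.

b) Choose rationals $r_i>\mu_i$ with sum one. Since $\sum_i\mu_iG_i=\sum_ir_i(\mu_i/r_i)G_i$, it suffices to treat $sG$ for $G\in\mc M$ and $0\leq s\leq1$. Let $V=\mathrm{diag}(1,\e^{\ii\varphi},\dots,\e^{\ii(d-1)\varphi})$. Conjugation by $RVR^\dagger$, averaged over Haar-random $R$, multiplies Bloch vectors by $(|\Tr V|^2-1)/d_*$. This factor decreases strictly from $1$ to $-1/d_*$ for $\varphi\in[0,2\pi/d]$, so it equals $s$ for a $\varphi$ that is continuous in $s$. By Ref.~\cite{SZ}, the mean of a continuous vector-valued function on a compact path-connected space, under a probability measure of full support, equals its plain average over some finite set. Applied to $R\otimes R\otimes\bar R\otimes\bar R$, this replaces the Haar average by a finite one, simultaneously for all $V$. Now use a).

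c) Let $A$ be a projector on $m$ control copies and $\alpha(\rho)=\Tr[A\rho^{\otimes m}]$. Let $W_0,W_1$ realize $G_0,G_1$ on the same number $N$ of copies, which can be arbitrarily large. Apply $A\otimes W_1+(\one-A)\otimes W_0$, and then one Weyl operator to all control copies. Averaging over this operator by a) cancels their contribution, so
\begin{align}
\frac{N}{N+m}\big[\alpha G_1+(1-\alpha)G_0\big]\in\mc M .
\end{align}
The operator $M$ of Lemma~\ref{lem:polya} is a convex combination of projectors. Take $N$ with $s(N+m)<N$ and use b).
\end{proof}

Part c) lets us glue block maps that are accurate in different regions of $\mc S$. The point $\tau$ needs separate attention, because the entropy cannot increase there. What matters at $\tau$ is the derivative.

\begin{lemma}[Derivatives at $\tau$]\label{lem:clt}
Every linear contraction of the Euclidean space $\mathbb R^{d_*}$ is a limit of derivatives $G'(0)$ with $G\in\mc M$.
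\end{lemma}

The proof, given in Appendix~\ref{app:clt}, uses that the fluctuations of many maximally mixed systems behave like commuting Gaussian variables.

\begin{lemma}[Approximation]\label{lem:dense}
a) A continuous map $F:K\to\mc S$ on a compact set $K\subseteq\mc S$ that obeys \eqref{eq:second} is a uniform limit of block maps on $K$. b) A polynomial map $F:\mc S\to\mc S$ that obeys \eqref{eq:second} is a limit of block maps in the norm $\|\cdot\|_*$.
\end{lemma}
\begin{proof}
First consider one input $\rho$ and its target $\rho'=F(\rho)$. This step is the typicality argument behind Ref.~\cite{W21}. If $\rho'=\tau$, use $0\in\mc M$. Otherwise we may assume $H(\rho')>H(\rho)$ after moving $\rho'$ slightly towards $\tau$. Consider the span of all $n$-fold products of eigenvectors of $\rho'$ in which the eigenvectors occur with fixed frequencies, within $1/n$ of their eigenvalues. Its dimension is $\e^{nH(\rho')-o(n)}$, and every state on it has average marginal $\rho'+O(1/n)$. For large $n$, a unitary maps a typical subspace of $\rho^{\otimes n}$ into this span. So $\rho'$ is a limit of values $G(\rho)$.

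Fix $\epsilon>0$. By continuity, every point has a neighbourhood on which some block map satisfies $|G-F|\leq\epsilon$ in case a). In case b) the same holds with $|G-F|\leq\epsilon|x|$ around each $x\neq0$. It also holds around $0$ by Lemma~\ref{lem:clt}, because \eqref{eq:second} forces $F(0)=0$ and makes $F'(0)$ a contraction.

By compactness we find $G_1,\dots,G_J\in\mc M$ and continuous $w_j:\mc S\to[0,1]$ with two properties: at each point of the domain of $F$, some $w_j$ equals one, and every $G_j$ with $w_j>0$ satisfies the bound. Put
\begin{align}
G^{(0)}=0,\qquad G^{(j)}=w_jG_j+(1-w_j)G^{(j-1)}.
\end{align}
By Lemma~\ref{lem:mix}c) and the Weierstrass theorem, each $G^{(j)}$ lies in the closure of $\mc M$ for either norm. At each point, $G^{(J)}$ is a convex combination of those $G_j$ with $w_j>0$. Hence it satisfies the bound everywhere.
\end{proof}

The next lemma removes the remaining error. It is essential that its constant does not depend on the degree.

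\begin{lemma}[Absorption]\label{lem:absorb}
There is a $c>0$, depending only on $d$, such that $\mc M$ contains every polynomial map $E$ with $\|E\|_*\leq c$.
\end{lemma}
\begin{proof}
Let $R_V$ be the rotation of Bloch vectors induced by a unitary $V$ on $S$. This representation is irreducible over $\mathbb C$ and nontrivial. Schur orthogonality therefore gives, for every real matrix $L$,
\begin{align}\label{eq:schur}
L=\int\big(1+d_*\Tr[LR_V^{-1}]\big)R_V\,\mathrm dV.
\end{align}
For small $L$ the bracket is a probability density. Then $L$ is a finite convex combination of rotations $R_V$, and $L/2\in\mc M$ by Lemma~\ref{lem:mix}b). In particular $\pm c_0x_ae_b\in\mc M$ for some $c_0>0$, where the $e_b$ are the coordinate vectors. Lemma~\ref{lem:mix}c) with $s=1/2$ and $w=(1+g)/2$ gives $c_0gx_ae_b/2\in\mc M$ for polynomials with $|g|<1$. Put $c=c_0/(4d_*^2)$. Averaging over $a$ and $b$ shows that $\sum_{a,b}g_{ab}x_ae_b\in\mc M$ whenever all $g_{ab}$ are polynomials with $|g_{ab}|<2c$ on $\mc S$.

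It remains to write each component $f$ of $E$ as $\sum_ag_ax_a$ with $|g_a|<2c$. Since $|f|\leq c|x|$, we have $f=\sum_af_ax_a$ with polynomials $f_a$ satisfying $|f_a(0)|\leq c$. So $|f_a|\leq c+c'|x|$ on $\mc S$ for some $c'$. For any function $u$, the functions
\begin{align}
g_a=(1-u|x|^2)f_a+ufx_a
\end{align}
satisfy $\sum_ag_ax_a=f$. For $u=1/(|x|^2+\delta)$ we get $|g_a|\leq c+c'\sqrt\delta$. Take $\delta$ small and replace $u$ by a sufficiently close polynomial.
\end{proof}

\begin{lemma}[Exact block maps]\label{lem:poly}
Every strictly dissipative polynomial map $F$ lies in $\mc M$.
\end{lemma}
\begin{proof}
Choose a rational $s\in(0,1)$ so close to one that $F/s$ is strictly dissipative. By Lemma~\ref{lem:dense}b) there is a $G\in\mc M$ with $\|F-sG\|_*\leq c(1-s)$. Then $E=(F-sG)/(1-s)$ lies in $\mc M$ by Lemma~\ref{lem:absorb}, and so does $F=sG+(1-s)E$.
\end{proof}

We now describe the machine. As in Refs.~\cite{Duan,SS,W21}, it holds a buffer $\mc B$ of copies of $S$, called slots, and a pointer that visits them cyclically. In each use the input is swapped with the current slot. The slots are grouped into consecutive \emph{segments}. When the last slot of a segment has been refilled, a unitary is applied to that segment. The results leave during the next cycle. In a \emph{plain segment} this unitary is arbitrary.

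The new element is the \emph{coin segment}, a quantum version of a Kakutani tower~\cite{Kakutani}. It is specified by a projector $A$ on $m$ copies and an integer $\ell\geq1$, and it has $m+6$ slots. After its first $m$ slots have been refilled, the pointer takes a detour through $\ell$ extra positions if these slots are in the range of $A$. On the detour, inputs pass through untouched.

Formally, $C=\bigoplus_vC_v$, where $C_v=\mc B$ if the position $v$ is a slot and $C_v=A\mc B$ if $v$ lies on a detour with projector $A$. The unitary $U$ first performs the swap and segment unitary, if any, that belong to $v$. It then moves the pointer. At slot $m$ of a coin segment, the move sends $A\mc B$ to the start of the detour and $(\one-A)\mc B$ to slot $m+1$. From the end of the detour it sends $A\mc B$ to slot $m+1$. Elsewhere it identifies consecutive spaces. The move is therefore a unitary on $C$.

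The two routes could interfere, and we have no external randomness to prevent this. The six extra slots do it instead. There is a unitary $\Gamma$ on six copies with
\begin{align}\label{eq:gamma}
\Tr[\Gamma\rho^{\otimes6}]=0\quad\text{for all }\rho.
\end{align}
To see this, note that $\rho^{\otimes6}$ preserves the joint eigenspaces of three disjoint swaps. Each has dimension at most $(d(d+1)/2)^3<d^6/2$. List an orthonormal basis eigenspace by eigenspace, and let $\Gamma$ shift it cyclically by $\lfloor d^6/2\rfloor$ places. Then $\Gamma$ maps each eigenspace into its orthogonal complement, which gives \eqref{eq:gamma}. The unitary of a coin segment is defined to be $V_A=A\otimes\Gamma+(\one-A)\otimes\one$.

\begin{lemma}[No interference]\label{lem:classical}
For all $\rho,\sigma,t$, the output $O_\rho(T_\rho^t(\sigma))$ of such a machine is unchanged if the pointer is measured before every use.
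\end{lemma}
\begin{proof}
Before each use, decompose the memory state on both sides according to the pointer position. The expectation of an output observable $X$ becomes a sum over pairs of pointer paths, and we must show that unequal pairs contribute zero. Since $U$ is block diagonal up to a final unitary on $C$, both paths must be at the same position when the observed output is produced.

If the paths differ, consider the last time that they merge. This happens at slot $m+1$ of a coin segment. At that moment the term in question is an operator on $\mc B$ of the form $AY(\one-A)$ or $(\one-A)YA$. It is paired with the observable obtained by evolving $X$ backwards along the remaining common path and averaging over the inputs. Along a fixed path different segments never interact, so this observable is a product over segments. It suffices to show that the factor of our segment commutes with $A$.

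Consider the $m+6$ systems that enter the segment during the present visit. If none of them is the observed output, they are all traced out, and the factor acts trivially on the first $m$ slots. (Later tests of $A$ act on new inputs.) Otherwise the factor is proportional to
\begin{align}
\Tr_6\big[(\one\otimes\rho^{\otimes6})V_A^\dagger XV_A\big],
\end{align}
where the trace is over the last six systems. If $X$ acts on one of the first $m$, the blocks between $A$ and $\one-A$ vanish by \eqref{eq:gamma}. If $X$ acts on one of the last six, they vanish because $A(\one-A)=0$.
\end{proof}

We can now realize a strictly dissipative rational map $F=P/Q$. Fix a small $\delta\in(0,1)$. Multiply $P$ and $Q$ by a polynomial close to $(1+\delta/2)/Q$, and then by a constant close to one. In this way we arrange that $Q=1+q$ with $0<q<\delta$ and $q(0)\in\mathbb Q$. By Lemma~\ref{lem:polya}, $q(\rho)=\Tr[M\rho^{\otimes m}]$ with $M>0$, and $\Tr M=d^mq(0)$ is rational. Choose $\lambda\in\mathbb N$ such that $J=\lambda\Tr M$ is an integer with $J\geq d^m$. Then
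\begin{align}\label{eq:fillmore}
\lambda M=A_1+\dots+A_J
\end{align}
for rank-one projectors $A_j$~\cite{Fillmore}. Indeed, the Schur--Horn theorem gives a $J\times J$ Gram matrix of unit vectors with the same nonzero spectrum as $\lambda M$.

Take one coin segment with detour length $\ell$ for each $A_j$. Add $2d$ \emph{short} coin segments with detour length one, for the projectors onto the computational and the Fourier basis vectors of a single copy. Together these segments have $r=J(m+6)+14d$ slots. The mean total length of their detours is $2+\ell\lambda q$. Let $B(x)$ be the sum of the Bloch vectors of the $r$ systems that they process, averaged over the measured coin outcomes. It is a polynomial that does not depend on $\ell$, and $B(0)=0$. For large $\ell$, put $n=\ell\lambda-r-2$ and
\begin{align}\label{eq:G}
G=\frac1n\big[\ell\lambda P-B-(2+\ell\lambda q)x\big].
\end{align}
As $\ell\to\infty$, this polynomial tends to $P-qx=F+q(F-x)$ in $\|\cdot\|_*$. It is therefore strictly dissipative if we first take $\delta$ small and then $\ell$ large. By Lemma~\ref{lem:poly}, $G=G_W$ for a unitary $W$ on some number $\nu$ of copies. Our machine consists of $n$ plain segments with unitary $W$ and $\nu$ copies of each of the above coin segments.

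By Lemma~\ref{lem:classical} we may measure the pointer. After a bounded number of uses it has completed a full cycle from the first slot, and the initial content of the buffer has left. From then on the coins are independent, with probabilities $\Tr[A\rho^{\otimes m}]$. Record the coin outcomes of the last completed cycle together with the path taken so far in the current one. This record is a finite Markov chain whose transition matrix is continuous in $\rho$. For given $\rho$, it determines the conditional state of the next output.

Fix $\rho$ and a list $b$ of coin outcomes of positive probability. The record ``a cycle with outcomes $b$ has just ended'' can be reached from every record. Some short coin has probability strictly between $0$ and $1$, since no state is sharp in both bases. Flipping its outcome gives a second possible list. So if $b$ takes $t_b$ steps, returns are possible after $t_b$ steps and after one of $2t_b\pm1$ steps, and the record is aperiodic. Hence some power of the transition matrix has a strictly positive column. This persists near $\rho$. By compactness, the chain converges exponentially with constants independent of $\rho$ and of its initial state.

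The limiting output is the mean sum of the outputs in one cycle divided by the mean length of a cycle. By \eqref{eq:G} it equals
\begin{align}
\frac{\nu\,[\,nG+B+(2+\ell\lambda q)x\,]}{\nu\,[\,n+r+2+\ell\lambda q\,]}=\frac{\ell\lambda P}{\ell\lambda Q}=F.
\end{align}
This proves Theorem~\ref{thm:exact}.

\emph{Proof of Theorems~\ref{thm:forget} and~\ref{thm:chain}.} A block unitary breaks translation symmetry, and a pointer remembers where it started. The following lemma lets the input itself decide where the blocks begin. For a Hermitian $h$ on $b$ sites, cover the chain by blocks in the state $\e^{-\ii h}\rho^{\otimes b}\e^{\ii h}$. Let $\chi^{(k)}_\rho$ be the marginal on $k$ consecutive sites, averaged over the $b$ offsets.

\begin{lemma}[Restoring translation symmetry]\label{lem:marker}
Given $b,k\in\mathbb N$ and $\Lambda,\epsilon>0$, there is a linear map $h\mapsto\mathsf h$ into commuting interactions of a fixed range such that $D(\phi^{(k)}_\rho,\chi^{(k)}_\rho)\leq\epsilon$ for all $\rho\in\mc S$ and all $\|h\|\leq\Lambda$.
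\end{lemma}

The proof is given in Appendix~\ref{app:marker}. Assume ii) of Theorem~\ref{thm:chain} and regard cells of $k'\gg k$ sites as single systems. The continuous map $\rho^{\otimes k'}\mapsto\omega_\rho^{(k')}$ does not lower the entropy. By Lemma~\ref{lem:dense}a) in dimension $d^{k'}$, it is within $\epsilon$ of the block map of some unitary $\e^{-\ii h}$. All but a fraction $k/k'$ of the intervals of length $k$ lie inside a cell, and $\omega_\rho$ is translation invariant. Hence $D(\chi^{(k)}_\rho,\omega^{(k)}_\rho)\leq\epsilon+k/k'$, and Lemma~\ref{lem:marker} gives i). Conversely, $\phi^{(k)}_\rho$ can be computed on a long ring whose length is a multiple of $k$. There unitarity and subadditivity give $H(\phi_\rho^{(k)})\geq kH(\rho)$, and ii) follows by continuity. This proves Theorem~\ref{thm:chain}.

A commuting interaction $\mathsf h$ on $R$ sites defines a machine with $R-1$ memory sites: append the input on the right, apply $\e^{-\ii\mathsf h}$, and release the leftmost site. After $t$ uses, the gates on the intervals $[j,j+R-1]$ with $1\leq j\leq t$ have been applied, and the memory consists of the sites $t+1,\dots,t+R-1$. Since the gates commute, only those touching these sites affect the memory state. For $t\geq2R$ they do not touch the initial memory, so the machine is forgetful. For the same reason its response is $\phi_\rho^{(1)}$. Theorem~\ref{thm:chain} with $\omega_\rho=F(\rho)^{\otimes\mathbb Z}$ now gives ii) $\Rightarrow$ i) of Theorem~\ref{thm:forget}. The converse follows from \eqref{eq:second} and continuity.

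Finally, let $K$ be finite, with targets as in the last sentence of the theorem. Regard maps on $K$ as vectors in $\mathbb R^{|K|d_*}$. For $s<1$ close to one, all vectors near $F/s$ are tuples of states obeying \eqref{eq:second}. Apply Lemma~\ref{lem:dense}a) to the vertices of a small simplex around $F/s$. This gives block maps $G_i$ that span $\mathbb R^{|K|d_*}$, with $F=\sum_i\mu_iG_i$ on $K$, $\mu_i>0$ and $\sum_i\mu_i=s$. By Lemma~\ref{lem:mix}b), the vectors $F+\theta$, for $\theta$ in a small closed ball around $0$, come from unitaries that depend continuously on $\theta$. After shrinking the ball, so do suitable logarithms of these unitaries. Lemma~\ref{lem:marker} with $k=1$ then gives forgetful machines with responses $F+\theta+\zeta(\theta)$ on $K$, where $\zeta$ is continuous and smaller than the radius of the ball. By Brouwer's theorem, $\theta=-\zeta(\theta)$ has a solution. This completes the proof.

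\emph{The classical case.} Replace density matrices by probability vectors, unitaries by permutations, and full rank by full support. Now the coefficients of $F$ are restricted as well.

\begin{theorem}\label{thm:cl}
For a strictly dissipative map $F$ of the probability simplex in $\mathbb R^d$, the following are equivalent:
\begin{enumerate}[i)]
\item There is a permutation machine that has a unique catalyst for every input $p$, and its output with this catalyst is $F(p)$.
\item $F=P/Q$ for polynomials with rational coefficients, with $Q>0$ on the simplex.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cl}. In contrast, Theorem~\ref{thm:forget} is false classically. A permutation machine with deterministic input and deterministic initial memory stays deterministic. If it is forgetful, its response thus maps point masses to point masses and cannot approximate the constant uniform map.

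\emph{Conclusion and open problems.} Entropy governs the whole input--output behaviour of a finite reversible machine. It is the only constraint on continuous maps if small errors are tolerated. Among strictly dissipative maps, exactness adds only the constraint of rationality. Neither statement needs a prepared memory or outside randomness.

Three questions remain. First, I have not classified the exact responses that fail to be strictly dissipative. Second, the response of a forgetful machine is a polynomial, and I do not know whether every strictly dissipative polynomial occurs. Third, the inputs were assumed to be independent. It is natural to ask whether Theorem~\ref{thm:chain} holds for a given ergodic initial state, with its entropy density in place of $H(\rho)$. I have also made no attempt to keep the memory or the range of the interaction small.

\appendix

\section{Constraints on exact responses}\label{app:necessary}

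We first show that a response $F$ is rational, with a denominator that vanishes nowhere on $\mc S$. Fix a memory state $\sigma$ and put $F_t(x)=O_\rho(T_\rho^t(\sigma))$. Let $a_t(x)$ be one coordinate of $F_{t+1}-F_t$. The $a_t$ are polynomials, and $|a_t(x)|=O(\e^{-\gamma t})$ uniformly on $\mc S$. It suffices to show that $\sum_ta_t$ is rational, and we may assume that the $a_t$ are not all zero.

By the Cayley--Hamilton theorem, $(a_t)$ satisfies the linear recurrence with characteristic polynomial $\det(z-T_\rho)$. Let $f_x(z)=\sum_{j=0}^rc_j(x)z^j$ be the monic minimal polynomial of the sequence over the field $\mathbb R(x)$. It divides $\det(z-T_\rho)$, so the $c_j$ are polynomials by Gauss's lemma. By minimality, the Hankel determinant $\det(a_{i+j})_{0\leq i,j<r}$ is a nonzero polynomial. Wherever it does not vanish, $f_x$ is also the minimal polynomial of the numerical sequence $a_t(x)$, so its roots have modulus at most $\e^{-\gamma}$. Such points are dense in $\mc S$, and by continuity the bound on the roots holds on all of $\mc S$. Thus $f_x(1)>0$ there. Summing $\sum_jc_ja_{t+j}=0$ over $t\geq0$ gives
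\begin{align}
f_x(1)\sum_{t\geq0}a_t=\sum_{j=0}^rc_j\sum_{t<j}a_t ,
\end{align}
and the right side is a polynomial.

Next, suppose that $\rho\mapsto\rho^{\mathsf T}$ were a response, and choose catalysts $\sigma_\rho$. Equality in subadditivity forces $U(\rho\otimes\sigma_\rho)U^\dagger=\rho^{\mathsf T}\otimes\sigma_\rho$. Multiply three such identities and take the trace. It follows that $\Tr[\rho_1\rho_2\rho_3]$ is real whenever $\Tr[\sigma_{\rho_1}\sigma_{\rho_2}\sigma_{\rho_3}]\neq0$. Cover the memory states by finitely many sets, so small that the latter trace is nonzero for all triples from one set. Finitely many proper subspaces cannot cover $\mc S$. So the inputs belonging to one of these sets span all Hermitian matrices. Every product of three Hermitian matrices would then have real trace, which fails for the Pauli matrices.

\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

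Contractions are convex combinations of orthogonal matrices. By Lemma~\ref{lem:mix}a), it suffices to treat an orthogonal matrix $O$. On $n$ copies, let $\tr=d^{-n}\Tr$ and $\|Y\|_p=(\tr|Y|^p)^{1/p}$. Define
\begin{align}
\xi_a=\frac1{\sqrt n}\sum_{k=1}^nX_a^{(k)},\qquad\xi'_a=\sum_bO_{ab}\xi_b ,
\end{align}
where $X_a^{(k)}$ acts on copy $k$. Since $\rho=(\one+\sum_bx_bX_b)/d$, we have
\begin{align}
G_W'(0)_{ab}=\tr[\xi_bW^\dagger\xi_aW],\qquad\tr[\xi_b\xi'_a]=O_{ab}.
\end{align}
We therefore need unitaries with $\|W^\dagger\xi_aW-\xi_a'\|_2\to0$ as $n\to\infty$.

We first replace the $\xi_a$ by commuting operators. Results of this kind are known~\cite{FK}, and we include a short argument. Call a sequence of Hermitian tuples $(\zeta_a)$ \emph{good} if it is bounded in every $\|\cdot\|_p$ with $p<\infty$ and all commutators tend to zero in $\|\cdot\|_2$. The tuple $(\xi_a)$ is good. Indeed, the eigenvalues of $\xi_a$ are distributed as a normalized sum of independent, bounded, centred variables, and $\|[\xi_a,\xi_b]\|_2=O(n^{-1/2})$. By H\"older's inequality, goodness survives perturbations that are bounded in every $\|\cdot\|_p$ and vanish in $\|\cdot\|_2$.

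Suppose that $\zeta_1,\dots,\zeta_{a-1}$ already commute with all members of a good tuple. Cut the real line into intervals of length $\epsilon_n$ with a uniformly random offset. Let $\mc P$ be the pinching by the corresponding spectral projectors of $\zeta_a$. Two eigenvalues $y,y'$ are separated with probability at most $|y-y'|/\epsilon_n$. The Cauchy--Schwarz inequality in the eigenbasis of $\zeta_a$ gives
\begin{align}
\mathbb E\,\|\zeta_b-\mc P(\zeta_b)\|_2^2\leq\|\zeta_b\|_2\,\|[\zeta_a,\zeta_b]\|_2/\epsilon_n .
\end{align}
Let $\epsilon_n\to0$ so slowly that the right sides vanish. Fix an offset for which the sum of these errors over $b$ is at most its mean. Round the eigenvalues of $\zeta_a$ to the midpoints of their intervals, and replace every other $\zeta_b$ by $\mc P(\zeta_b)$. Pinching contracts all $p$-norms, so the new tuple is good. Its first $a-1$ members are unchanged, and its first $a$ members commute with all others. After $d_*$ steps we have commuting $\zeta_a$ with $\|\zeta_a-\xi_a\|_2\to0$. In the same way we get commuting $\zeta'_a$ with $\|\zeta_a'-\xi_a'\|_2\to0$.

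For each $u\in\mathbb R^{d_*}$, the eigenvalue distribution of $\sum_au_a\xi_a$ tends to a centred Gaussian of variance $|u|^2$, by the central limit theorem. By the Hoffman--Wielandt inequality, so does that of $\sum_au_a\zeta_a$. The Cram\'er--Wold theorem shows that the joint eigenvalue distribution of $(\zeta_a)$ tends to the standard Gaussian on $\mathbb R^{d_*}$. Second moments converge too, so the convergence holds in quadratic Wasserstein distance. Since $O$ is orthogonal, the same is true for $(\zeta'_a)$.

Both distributions consist of $d^n$ atoms of equal weight. By Birkhoff's theorem, some bijection between the two joint eigenbases is an optimal coupling. It defines a unitary $W$ with $\sum_a\|W^\dagger\zeta_aW-\zeta_a'\|_2^2\to0$, as required.

\section{Proof of Lemma~\ref{lem:marker}}\label{app:marker}

We adapt the marker method of symbolic dynamics~\cite{KS}, in which rare patterns serve as origins for a block structure. Here the markers must commute and must occur for every $\rho$, and the dynamics must preserve them. All operators below have finite range, so we may work on a sufficiently long ring. The construction depends on a large integer $\kappa$. All estimates are uniform in $\rho$ and in $\|h\|\leq\Lambda$.

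\emph{Markers.} Let $\mathsf X,\mathsf Z$ be the shift and clock operators of one site. The cluster-state stabilizers~\cite{BR}
\begin{align}
g_j=\mathsf Z_{j-1}\mathsf X_j\mathsf Z_{j+1}
\end{align}
commute, and their eigenvalues are $d$-th roots of unity. No state is sharp for both $\mathsf X$ and $\mathsf Z$, so $|\Tr[\rho^{\otimes3}g_j]|<1$. By compactness there is a $\vartheta<1$ that bounds the probability of each value of $g_j$ in each state $\rho^{\otimes3}$.

Put $m=6\kappa$ and cut the interval $[j-m+1,j]$ into $2\kappa$ consecutive triples. Consider the event that the stabilizers on the first $\kappa$ triples share one value, and those on the last $\kappa$ share a different value. Its projector $\Pi_j$ is the \emph{marker at $j$}. All markers commute. In the state $\rho^{\otimes\mathbb Z}$ the triples are independent, so the probability $\pi(\rho)$ of a marker is positive. By compactness, $\min_\rho\pi(\rho)>0$.

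Put $n=b\kappa^2$ and divide the \emph{window} $I_i=[i+1,i+n]$ into blocks of $b$ sites. Call a state \emph{regular} if it is a product of $\rho$ on each site outside the window and of one and the same state on each block, except that one block may be in a different state. We claim that, in every regular state and for all $j$,
\begin{align}\label{eq:rare}
\langle\Pi_j\rangle\leq c_1\e^{-c_2\kappa},
\end{align}
with $c_1,c_2>0$ depending only on $d$ and $b$.

If at least $\kappa/2$ of the triples lie outside the window, the probability is at most $d^2\vartheta^{\kappa/2}$. Otherwise each half of the marker has at least $\kappa/2-2$ consecutive triples inside the window. Keep those whose first site lies in one fixed residue class modulo $6b$, which means every $2b$-th triple. No block meets two of them. Discard the one, if any, that meets the exceptional block. At least $\kappa'=\kappa/(4b)-4$ remain in each half. Their stabilizers are independent with a common law $\mathsf p$. The probability is therefore at most $\sum_{a\neq a'}(\mathsf p_a\mathsf p_{a'})^{\kappa'}\leq d^24^{-\kappa'}$ for large $\kappa$. This proves \eqref{eq:rare}.

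\emph{The interaction.} Put $p=n+2m$ and choose $L$ such that $(1-\pi(\rho))^L\leq1/\kappa$ for all $\rho$. We define three operators.
\begin{itemize}
\item $h_i$ is the sum of copies of $h$ on the blocks of $I_i$.
\item $N_i$ is the product of $\one-\Pi_j$ over all markers whose interval meets $I_i$.
\item $E_i$ is the projector onto the event that the last marker at a position $j\leq i$ has $i-j\in\{p,2p,\dots,Lp\}$. It acts only on sites to the left of $I_i$.
\end{itemize}
The interaction is
\begin{align}
\mathsf h_i=E_iN_ih_iN_i .
\end{align}

Let $Y$ be any operator on $I_i$. Then $N_iYN_i$ commutes with all markers, because those meeting $I_i$ are annihilated by $N_i$ and the others commute with each factor. Moreover, it is supported in $[i-m+2,i+n+m-1]$, an interval of fewer than $p$ sites. Next, $E_iE_j=0$ for $0<j-i<p$. Indeed, $E_j$ excludes markers in $(i,j]$, so both events would refer to the same marker and $p$ would divide $j-i$. It follows that
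\begin{align}\label{eq:commute}
[E_iN_iYN_i,\mathsf h_j]=0\quad\text{for all }j\neq i.
\end{align}
For $|i-j|<p$ both products vanish. For $|i-j|\geq p$ the operators $N_iYN_i$ and $N_jh_jN_j$ have disjoint supports and commute with $E_i$ and $E_j$. In particular, $\mathsf h$ is a commuting interaction, and it is linear in $h$. The evolution $\mathsf V=\exp(-\ii\sum_j\mathsf h_j)$ commutes with all markers.

\emph{Most sites lie in an active window.} In the state $\rho^{\otimes\mathbb Z}$, let $q_s$ be the probability that the last marker at a position $\leq0$ is at $-s$. By translation invariance, $q_s$ is non-increasing, and $q_0=\pi$. Markers at distance $p$ are independent. So $e=\langle E_i\rangle=\sum_{l=1}^Lq_{lp}$ satisfies
\begin{align}\label{eq:density}
1\geq pe\geq\sum_{s=p}^{(L+1)p-1}q_s\geq1-p\pi-(1-\pi)^L .
\end{align}
The first inequality holds because $p$ consecutive $E_i$ are orthogonal. By \eqref{eq:rare}, $pe\to1$ as $\kappa\to\infty$.

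\emph{Dynamics in a window.} Let $\Omega$ be a site-by-site purification of the initial state. Write $\approx$ for equality up to a polynomial in $\kappa$ times $\e^{-c_2\kappa/2}$. Fix $i$ and put $\Omega_s=\e^{-\ii sh_i}\Omega$. This vector purifies a regular state. The vector $h_i\Omega_s$ is a sum of $\kappa^2$ such purifications, with coefficients of modulus at most $\Lambda$. By \eqref{eq:rare} and the union bound, $N_i\Omega_s\approx\Omega_s$ and $N_ih_i\Omega_s\approx h_i\Omega_s$. Hence $N_ih_iN_i\Omega_s\approx h_i\Omega_s$ for $0\leq s\leq1$, and Duhamel's formula gives
\begin{align}
\Psi:=\e^{-\ii N_ih_iN_i}\Omega\approx\Omega_1 .
\end{align}
For $Y$ supported in $I_i$ with $\|Y\|\leq1$ we obtain
\begin{align}
\langle\Omega|\mathsf V^\dagger Y\mathsf VE_i|\Omega\rangle
&\approx\langle\Omega|\mathsf V^\dagger N_iYN_iE_i\mathsf V|\Omega\rangle\nonumber\\
&=\langle\Psi|N_iYN_iE_i|\Psi\rangle\nonumber\\
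&\approx\langle\Omega_1|YE_i|\Omega_1\rangle=e\,\langle\Omega_1|Y|\Omega_1\rangle.\label{eq:window}
\end{align}
The first step uses $N_i\Omega\approx\Omega$ and that $\mathsf V$ commutes with the markers. The second uses \eqref{eq:commute}. The last uses that $E_i$ acts outside the window.

Now let $Y$ act on the sites $1,\dots,k$. There are $n-k+1$ windows containing these sites, and their projectors $E_i$ are orthogonal. By \eqref{eq:density},
\begin{align}
\Big\|\Omega-\sum_iE_i\Omega\Big\|^2=1-(n-k+1)e\to0 .
\end{align}
Sum \eqref{eq:window} over these windows. The support of $Y$ takes every position inside the window once, so the average of $\langle\Omega_1|Y|\Omega_1\rangle$ is $\Tr[\chi_\rho^{(k)}Y]+O(b/n)$. Thus $\Tr[(\phi^{(k)}_\rho-\chi^{(k)}_\rho)Y]\to0$ as $\kappa\to\infty$, uniformly in $Y$, $\rho$ and $h$. This proves the lemma.

\section{The classical result}\label{app:cl}

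Assume i) of Theorem~\ref{thm:cl}. The entries of the stochastic matrix $T_p$ are sums of entries of $p$. A unique stationary vector is proportional to the vector of diagonal cofactors of $\one-T_p$, whose sum is then positive. This gives ii).

For the converse, let $\mc M$ consist of the block maps of permutations. Take the $X_a$ diagonal, so that $d_*=d-1$. We follow the proof of Theorem~\ref{thm:exact}, with all weights rational and all polynomials having rational coefficients in the entries of $p$. Such polynomials suffice in every use of the Weierstrass theorem. The changes are as follows.

In Lemma~\ref{lem:polya}, choose $M_0$ diagonal with rational entries. Then $M$ has the same form and is a rational convex combination of diagonal projectors. In Lemma~\ref{lem:mix}, the $d$ cyclic shifts replace the Weyl operators, part b) follows from a) for rational weights, and the controlled operation in c) is a permutation. In Lemma~\ref{lem:clt}, the $\xi_a$ and $\xi'_a$ are already diagonal, so the matching $W$ is a permutation. In Lemma~\ref{lem:dense}, a permutation maps the typical strings into a type class.

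In Lemma~\ref{lem:absorb}, use the coordinates $p_a-1/d$, $a<d$, in place of the $x_a$. This changes the norms by constant factors only. Equation~\eqref{eq:schur} holds as an average over the symmetric group, whose representation on these coordinates is nontrivial and irreducible over $\mathbb C$. For rational $L$ its weights are rational. Lemma~\ref{lem:poly} follows as before.

In the machine, omit the short coins and the six extra slots, since there is no interference. Choose $\lambda$ such that the diagonal matrix $\lambda M$ has integer entries. Then \eqref{eq:fillmore} holds with diagonal projectors, and $U$ is a permutation. With $r=Jm$ and $n=\ell\lambda-r$, replace \eqref{eq:G} by
\begin{align}
G=\frac1n\big[\ell\lambda P-B-\ell\lambda qx\big].
\end{align}
This is again strictly dissipative for small $\delta$ and large $\ell$. From every memory state the pointer reaches the first slot. One cycle later, the distribution of the memory no longer depends on where it started. So $T_p$ has a single recurrent class, and the catalyst is unique. The stationary output is the mean output of a cycle divided by its mean length, which is $\nu\ell\lambda P/(\nu\ell\lambda Q)=F$.

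\end{document}
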